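# Global Convergence and Sharp Rates for Gradient Informed Proximal Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\alpha$-policy of Son et al. (2023), which moves each action along the analytical gradient of the advantage, and GI-PPO, which alternates this move with Proximal Policy Optimization (PPO). Their guarantee is that one sufficiently small move raises a surrogate objective. We prove that the whole iteration, carried out exactly, converges to the optimal value uniformly over states. This holds with fixed step sizes, without entropy regularization, and without concavity.

We also determine the worst-case rate. With a KL-penalized PPO step it is $\exp(-\sqrt{2\log(1/\gamma)\log k})$, up to a factor $O(\sqrt{\log k})$. Exact gradients can therefore destroy the $O(1/k)$ rate of PPO, even though no step decreases the value of any state. With a clipped step we find the exact polynomial exponent. Finally, we show that one additional comparison of two actions removes the slowdown. If the optimal actions are nondegenerate, the resulting method converges linearly after a polynomial number of iterations.

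## 1 Introduction

A differentiable environment reveals both how good an action is and in which direction it should be moved. Son et al. (2023) use the second kind of information through the map $a\mapsto a+\alpha\nabla_aA^\pi(s,a)$. They call the image of $\pi$ under this map the $\alpha$-policy $\pi_\alpha$. Their algorithm, GI-PPO, then takes a PPO step centered at $\frac12(\pi+\pi_\alpha)$. Its main justification is their Proposition 4.3: for sufficiently small $\alpha>0$, the $\alpha$-policy improves PPO's surrogate of the return.

That statement leaves open where the iteration goes. The gradients belong to the current policy, so they can carry probability away from actions that will later turn out to be optimal. The usual convergence proof for PPO does not account for this loss. Recent convergence proofs for gradient moves in continuous action spaces avoid it by adding entropy regularization, which changes the objective.

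We make three contributions for the unregularized problem: (1) we replace the local surrogate guarantee by global convergence of the true value, which extends to arbitrarily biased gradients once harmful moves are rejected; (2) we prove upper and lower bounds that identify the worst-case rate; and (3) we give a small modification with polynomial iteration complexity, and prove linear convergence near nondegenerate optima.

The table shows the value gap after $k$ iterations. Here $\ell=\log(1/\gamma)$, $n$ is the action dimension, $\epsilon$ is the clipping range, and $\Lambda$ is an explicit function of $\epsilon$.

| | KL step | Clipped step |
|---|---|---|
| GI-PPO, worst case (Theorems 4.4, 4.5) | $e^{-\sqrt{2\ell\log k}}$, up to $O(\sqrt{\log k})$ | $\Theta(k^{-\ell/\log\Lambda})$ for $\gamma\ge\frac12$ |
| Modified GI-PPO (Theorem 4.6) | $O(\log k/k)$ | $e^{-\Omega(\sqrt k)}$ |
| Either version, nondegenerate optimum (Theorem 4.7) | $e^{-\Omega(k)}$ | $e^{-\Omega(k)}$ |
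| PPO alone, nondegenerate example (Section 5.1) | $\Theta(n/k)$ | $\Omega((1+\epsilon)^{-2k/n})$ |

All results concern exact policy evaluation and an unrestricted policy class.

## 2 Related Work

### 2.1 Policy Learning Without Analytical Gradients

PPO (Schulman et al., 2017) is often analyzed through a KL-penalized step (Liu et al., 2019), whose exact form is natural policy gradient. Agarwal et al. (2021) proved an $O(1/k)$ rate for that method. We borrow their observation that the logarithm of the normalizing constant is controlled by the next value function.

With finitely many actions, linear rates hold asymptotically (Khodadadian et al., 2021) or under growing step sizes (Xiao, 2022). With continuous actions and a fixed KL step they fail, as Section 5.1 illustrates. Our lower bound uses a chain of states in which delays compound, an idea that Li et al. (2023) used for softmax policy gradient. In our chain the delay is created by moving actions.

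### 2.2 Policy Learning With Analytical Gradients

Simulator gradients can have high variance or be biased (Parmas et al., 2018; Suh et al., 2022), which motivated the use of PPO as a safeguard in GI-PPO. The $\alpha$-policy is also the action-gradient step of Yang et al. (2023), and an explicit step of Wasserstein policy optimization (Zhang et al., 2018; Pfau et al., 2025).

Song et al. (2023) prove convergence of a Wasserstein proximal method with finitely many actions and a vanishing penalty. For continuous actions, Zhu et al. (2026a) analyze a proximal scheme and Šiška and Zhang (2026) a continuous-time flow, both with entropy regularization.

The closest result is that of Zhu et al. (2026b), who follow each $\alpha$-step by Gaussian noise. With a constant step they obtain geometric convergence to a neighborhood of the regularized optimum. With decreasing steps they reach accuracy $\xi$ in $O(1/\xi)$ iterations at a fixed temperature. Their global rate uses a log-Sobolev constant that deteriorates exponentially in the inverse temperature. In GI-PPO, reweighting takes the place of noise, and we obtain convergence to the unregularized optimum with no error floor.

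Transport and reweighting have been combined for convex optimization over measures. Chizat (2022) joins a global phase, analyzed as perturbed mirror descent, to a local linear phase. We follow this division, but our objective is not concave in the policy, and we do not treat transport as a small perturbation. Our modification is related to the fixed-share update of Herbster and Warmuth (1998) and to the particle births of De Castro et al. (2026). We know of no earlier global convergence theorem or lower bound for GI-PPO.

## 3 Preliminaries

### 3.1 Goal

Consider a Markov decision process (MDP) with a standard Borel state space, actions in $\mathbb R^n$, transition kernel $P$, measurable reward $r\in[-1,0]$, and discount $\gamma\in(0,1)$. Put
$$H=\frac1{1-\gamma},\qquad \ell=\log\frac1\gamma .$$
A policy $\pi$ is a Markov kernel from states to actions. Its value $V^\pi$ and action value $Q^\pi=r+\gamma PV^\pi$ lie in $[-H,0]$, and $A^\pi=Q^\pi-V^\pi$.

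We assume that the Bellman optimality equation has a bounded measurable solution $V^*$, and set $Q^*=r+\gamma PV^*$. The gap of an action is $h(s,a)=V^*(s)-Q^*(s,a)\ge0$.

For iterates $\pi_k$ with values $V_k$ and $Q_k$, we want to bound $E_k=\sup_s\,(V^*(s)-V_k(s))$. Note that
$$0\le Q^*-Q_k\le\gamma E_k. \tag{1}$$

The initial policy enters through
$$D(\delta)=\sup_s\ \log\frac1{\pi_0(\{a:h(s,a)\le\delta\}\mid s)}.$$
For rates we use the following condition.

**(C)** There are $D_0,d\ge0$ with $D(\delta)\le D_0+d\log(1/\delta)$ for $0<\delta\le1$.

For example, (C) holds with $d=n$ if $\pi_0$ is a fixed nondegenerate Gaussian and the functions $Q^*(s,\cdot)$ are uniformly Lipschitz with maximizers in a fixed ball. We make no assumption about state visitation.

### 3.2 Analytical Gradients

Our global upper bounds need no smoothness. The next two conditions are assumed only where they are named.

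**(S)** For all $s$ and $\pi$, the functions $Q^\pi(s,\cdot)$ and $Q^*(s,\cdot)$ have $L$-Lipschitz gradients, and $\|\nabla_aQ^\pi-\nabla_aQ^*\|\le G\|V^\pi-V^*\|_\infty$ everywhere.

Suppose that $\nabla_a r$ is $L_r$-Lipschitz, and that the action gradient of the transition density is bounded by $G_p$ and $L_p$-Lipschitz in $L^1$. This is the type of regularity assumed by Zhu et al. (2026b). Then (S) holds with $L=L_r+HL_p$ and $G=G_p$.

**(M)** There are $\mu,\Delta>0$ such that $\|\nabla_aQ^*(s,a)\|^2\ge2\mu\,h(s,a)$ whenever $h(s,a)\le\Delta$.

This Polyak–Łojasiewicz inequality concerns only nearly optimal actions, so it allows any number of suboptimal local maxima. With finitely many states, it holds if each $Q^*(s,\cdot)$ is $C^2$, has a compact set $\{h\le\Delta_0\}$ for some $\Delta_0>0$, and has a negative definite Hessian at each global maximizer.

### 3.3 Policy Update

Fix a state and omit it from the notation. A PPO step takes a center $\nu$ and an action value $Q$, and returns a distribution $\nu^+$. We treat two versions.

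**KL step**, with $\eta>0$. The maximizer of $\int Q\,d\pi-\eta^{-1}\mathrm{KL}(\pi\|\nu)$ is $d\nu^+=Z^{-1}e^{\eta Q}d\nu$, where $Z=\int e^{\eta Q}d\nu$. Since $\mathrm{KL}(\nu^+\|\nu)\ge0$,
$$\eta^{-1}\log Z\le\int Q\,d\nu^+. \tag{2}$$

**Clipped step**, with $0<\epsilon<1$. Following the description of PPO by Son et al. (2023), we maximize $\int Q\,d\pi$ subject to $1-\epsilon\le d\pi/d\nu\le1+\epsilon$. Let $q$ be the smallest median of $Q$ under $\nu$. We give $\nu^+$ density $1+\epsilon$ on $\{Q>q\}$ and $1-\epsilon$ on $\{Q<q\}$. On $\{Q=q\}$ we use the constant in $[1-\epsilon,1+\epsilon]$ that makes the total mass one. Then
$$\int Q\,d\nu^+=\int Q\,d\nu+\epsilon\int|Q-q|\,d\nu . \tag{3}$$
This is the maximum, because any feasible $\pi$ gains $\int(Q-q)(d\pi/d\nu-1)\,d\nu$.

## 4 Approach

We begin with a single $\alpha$-step and then turn to the iteration.

### 4.1 $\alpha$-Policy

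**Definition 4.1.** The $\alpha$-policy $\pi_\alpha(\cdot\mid s)$ is the law of $a+\alpha\nabla_aA^\pi(s,a)$ for $a\sim\pi(\cdot\mid s)$. For a measurable estimate $g$ of this gradient, the *guarded move* is
$$f(s,a)=\begin{cases}a+\alpha g(s,a)&\text{if }Q^\pi(s,a+\alpha g(s,a))\ge Q^\pi(s,a),\\ a&\text{otherwise.}\end{cases}$$

When the gradient move is a diffeomorphism, $\pi_\alpha$ has the density given by Son et al. (2023). We do not need injectivity. The first statement combines the standard ascent lemma with the policy improvement theorem.

**Proposition 4.2.** *Suppose that (S) holds, or that each $A^\pi(s,\cdot)$ is $C^2$ with $\nabla_a^2A^\pi\succeq-LI$. For $0\le\alpha\le2/L$ and the exact gradient, the guard never rejects a move, and at every state*
$$V^{\pi_\alpha}(s)-V^\pi(s)\ge\alpha\Big(1-\frac{\alpha L}2\Big)\int\|\nabla_aA^\pi(s,a)\|^2\,\pi(da\mid s).$$
*For every $\alpha>2/L$, there is an example in which the $\alpha$-policy is strictly worse than $\pi$.*

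**Proof:** Appendix 7.1.

In particular, the true value is nondecreasing for every positive $\alpha$ admitted by the original definition of the $\alpha$-policy.

### 4.2 Algorithm

**Algorithm 1 (exact GI-PPO, with refresh probability $\beta\in[0,1]$).** For $k=0,1,\dots$, evaluate $Q_k$ and form a guarded move $f_k$ for $\pi_k$. Then, at every state:

1. Draw $a\sim\pi_k$. With probability $\frac12$, replace $a$ by $f_k(s,a)$.
2. *Refresh.* With probability $\beta$, draw an independent $a'\sim\pi_0$, and replace $a$ by $a'$ if $Q_k(s,a')>Q_k(s,a)$.
3. Let $\nu_k$ be the law of the resulting action. Set $\pi_{k+1}=\nu_k^+$, using $Q_k$ in the PPO step.

Take $\beta=0$, exact gradients, and $\alpha\le2/L$. Then $\nu_k=\frac12(\pi_k+(\pi_k)_\alpha)$, which is the center used by Son et al. (2023). The guard and the refresh are our additions.

In Lemma 4.3 and Theorems 4.4 and 4.6, the gradient estimates and the values of $\alpha$ are arbitrary, and may be chosen adaptively.

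### 4.3 Relationship between the $\alpha$-policy and PPO

An $\alpha$-step can move probability off any fixed set of actions. However, it never moves probability off $\{a:Q_k(s,a)\ge c\}$. These sets grow with $k$, and PPO multiplies their mass. Following them shows that a block of iterations is nearly as good as one step of value iteration.

Put $b=\log2+\eta H$ for the KL step and $b=\log\frac2{1-\epsilon}$ for the clipped step.

**Lemma 4.3.** *In Algorithm 1, $V_{k+1}\ge\int Q_k\,d\pi_{k+1}\ge V_k$ at every state. Let $K\ge0$, $N\ge1$ and $\delta>0$. Set $W=D(\delta)+bK$ if $\beta=0$, and $W=D(\delta)+\log(1/\beta)$ if $\beta>0$. Then*
$$E_{K+N}\le\gamma E_K+\delta+\begin{cases}W/(\eta N)&\text{(KL)},\\ He^{W}(1+\epsilon)^{-N}&\text{(clipped)}.\end{cases} \tag{4}$$

**Proof:** Appendix 7.2.

### 4.4 Global Convergence and the Worst-Case Rate

Define
$$\Lambda=1+\frac{\log(2/(1-\epsilon))}{\log(1+\epsilon)}>2 .$$

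**Theorem 4.4.** *Let $\beta=0$. If $D(\delta)<\infty$ for every $\delta>0$, then $E_k$ decreases to $0$. Under (C), for all $k\ge2$,*
$$E_k\le\begin{cases}C\sqrt{\log k}\;e^{-\sqrt{2\ell\log k}}&\text{(KL)},\\ C\,k^{-\ell/\log\Lambda}&\text{(clipped)},\end{cases}$$
*where $C$ depends only on $\gamma$, $D_0$, $d$, and $\eta$ or $\epsilon$.*

**Proof:** Appendix 7.3.

These rates are slow because of the term $bK$, which allows for good actions having lost probability throughout the past. The next theorem shows that this loss occurs, even in a smooth problem with exact gradients.

**Theorem 4.5.** *Fix $\gamma$, $L>0$, $\alpha\in(0,2/L]$, and $\eta$ or $\epsilon$. For the clipped step assume $\gamma\ge\frac12$. There is an MDP with countably many states and $n=1$ that satisfies (S) with this $L$, and an initial policy, uniform on an interval, that satisfies (C) with $d=0$, for which the following holds. With $\beta=0$, exact gradients and constant $\alpha$, there is $c>0$ such that for all $k\ge1$,*
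$$E_k\ge\begin{cases}c\,e^{-\sqrt{2\ell\log k}}&\text{(KL)},\\ c\,k^{-\ell/\log\Lambda}&\text{(clipped)}.\end{cases}$$
*On the same instance, the KL iteration with $\alpha=0$ has $E_k=O(1/k)$.*

**Proof:** Appendix 7.4.

Thus the constants $\sqrt{2\ell}$ and $\ell/\log\Lambda$ in Theorem 4.4 are optimal for every fixed $\alpha\in(0,2/L]$, however small.

### 4.5 Faster Convergence

The refresh replaces $bK$ by a constant. It keeps a new action only when that action is better, so it causes no error floor and $\beta$ need not decay.

**Theorem 4.6.** *Let $\beta>0$ and $0<\xi\le1$. Put $W=D(\xi/(4H))+\log(1/\beta)$ and $J=\lceil2H\log(H/\xi)\rceil$. Then $E_k\le\xi$ for all $k\ge K(\xi)$, where*
$$K(\xi)=\begin{cases}J+\left\lceil\dfrac{8H^2W}{\eta\xi}\right\rceil&\text{(KL)},\\[3mm] J\left\lceil\dfrac{W+\log(4H^2/\xi)}{\log(1+\epsilon)}\right\rceil&\text{(clipped)}.\end{cases}$$

**Proof:** Appendix 7.5.

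This bound holds whether or not the gradients are useful. Our last theorem quantifies what accurate gradients add. Let $\kappa_0=\eta\Delta/(2+\eta\Delta)$ for the KL step and $\kappa_0=\epsilon/2$ for the clipped step. Set
$$\kappa=\min\Big\{\frac{\alpha\mu}4,\ \kappa_0\Big\},\qquad E_*=\min\Big\{1,\ \frac\Delta4,\ \frac{\kappa}{2H(\eta+\alpha G^2)}\Big\}.$$
For the clipped step, read $\eta=0$ in $E_*$, with $\kappa/0=\infty$.

**Theorem 4.7.** *Assume (S) and (M). Use exact gradients, a constant $\alpha\in(0,1/L]$, and any $\beta\in[0,1]$. Whenever $E_k\le E_*$,*
$$E_{k+1}\le e^{-\kappa/(2H)}E_k.$$
*In particular, if $\beta>0$ and $0<\xi\le1$, then $E_k\le\xi$ after*
$$K(E_*)+\Big\lceil\frac{2H}\kappa\log\frac1\xi\Big\rceil$$
*iterations. If $\beta=0$ and $D(\delta)<\infty$ for all $\delta>0$, the same contraction holds for all large $k$.*

**Proof:** Appendix 7.6.

Under (C) and with $\alpha=1/L$, the number $K(E_*)$ is bounded by a polynomial in $H$, $D_0$, $d$, $L/\mu$, $G^2/L$, $1/\Delta$, $\log(1/\beta)$, and $\eta+1/\eta$ or $1/\epsilon$. The contraction factor has no explicit dependence on the action dimension or the initial policy.

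## 5 Examples

### 5.1 Function Optimization Problems

Neither ingredient achieves the rate of Theorem 4.7 alone. Repeated $\alpha$-steps never move probability that lies on a flat suboptimal region, so they need not converge to the optimum.

For PPO alone, take one state, $r(a)=e^{-\|a\|^2/2}-1$, and $\pi_0=\mathcal N(0,I_n)$. Here $h=-r$ and $E_k=H\int h\,d\pi_k$. Condition (S) holds with $L=1$ and $G=0$. Since $\|\nabla r\|^2=\|a\|^2(1-h)^2\ge2h(1-h)^2$, condition (M) holds with $\mu=\frac14$ and $\Delta=\frac12$. So GI-PPO with $\alpha=1$ eventually contracts by a factor independent of $n$.

With KL steps only, $\pi_k\propto e^{-\eta kh}\pi_0$. Laplace's method gives $E_k\sim Hn/(2\eta k)$.

With clipped steps only, $\pi_k\le(1+\epsilon)^k\pi_0$, and $\pi_0(\|a\|\le t)\le t^n$. Take $t=\frac12(1+\epsilon)^{-k/n}$. At least half the mass of $\pi_k$ then lies outside the ball of radius $t$, where $h\ge t^2/4$. Therefore
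$$E_k\ge\frac H{32}(1+\epsilon)^{-2k/n},$$
and the exponent vanishes as the dimension grows.

### 5.2 A Chain Problem

In the MDP of Theorem 4.5, the optimal actions of state $j$ usually lead to state $j-1$. As long as state $j-1$ is unsolved, the gradient at state $j$ points away from these actions, and their probability falls exponentially.

If this lasts $T$ iterations, KL reweighting needs order $T/\gamma^j$ iterations to undo it, because the value at stake is only of order $\gamma^j$. The delays multiply along the chain. State $j$ therefore stays unsolved for roughly $\gamma^{-j^2/2}$ iterations, which explains the square root in the exponent.

## 6 Conclusions

We extended the one-step surrogate guarantee for the $\alpha$-policy to global convergence of exact GI-PPO, and identified its worst-case rate. Analytical gradients give linear convergence near a nondegenerate optimum, but they can also empty regions that become valuable later. Comparing the current action with a fresh sample from the initial policy removes this delay and keeps the acceleration.

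**Limitations.** We count exact iterations rather than samples, and we report no experiments. The PPO step may have to amplify sets whose probability is exponentially small in $n$, and the guard and refresh use exact action values. Function approximation and estimated advantages are not covered. For the KL step, our upper and lower bounds still differ by a factor of order $\sqrt{\log k}$.

## 7 Appendix: Proofs

We use the policy improvement theorem in the following form:
$$\int Q^\pi d\pi'\ge V^\pi\ \text{ at all states}\quad\Longrightarrow\quad V^{\pi'}\ge\int Q^\pi d\pi'\ \text{ at all states}. \tag{5}$$
Indeed, under the hypothesis, the iterates of the Bellman operator of $\pi'$, started at $V^\pi$, increase to $V^{\pi'}$.

We also use Chebyshev's association inequality: two bounded nondecreasing functions of one real random variable have nonnegative covariance.

### 7.1 Proof of Proposition 4.2

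Either hypothesis gives
$$Q^\pi(s,a+u)\ge Q^\pi(s,a)+\langle\nabla_aA^\pi(s,a),u\rangle-\tfrac L2\|u\|^2.$$
With $u=\alpha\nabla_aA^\pi(s,a)$, the action value increases by at least
$$\alpha(1-\alpha L/2)\,\|\nabla_aA^\pi(s,a)\|^2\ge0. \tag{6}$$
So the guard accepts the move. Integrating against $\pi$ and applying (5) proves the bound.

For $\alpha>2/L$, take one state and $r(a)=\frac12(\cos(\sqrt{2L}\,a)-1)$, so that $|r''|\le L$. The gradient move sends $a$ to $(1-\alpha L)a+O(a^3)$. Since $|1-\alpha L|>1$, it strictly lowers the reward of every small $a\ne0$. Take $\pi$ uniform on a short interval around $0$. ∎

### 7.2 Proof of Lemma 4.3

**Monotonicity.** Steps 1 and 2 never lower $Q_k$ at the sampled action. In Step 3 the density $d\pi_{k+1}/d\nu_k$ is a nondecreasing function of $Q_k$. By Chebyshev's inequality,
$$\int Q_k\,d\pi_{k+1}\ge\int Q_k\,d\nu_k\ge V_k.$$
Now (5) gives the first claim, and hence also $Q_{k+1}\ge Q_k$.

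Fix $s$ and let $c=V^*(s)-\gamma E_K-\delta\le0$. Define
$$m_k=\nu_k(Q_k\ge c),\qquad m_k^+=\pi_{k+1}(Q_k\ge c).$$
By the same two monotonicity properties,
$$m_{k+1}\ge\pi_{k+1}(Q_{k+1}\ge c)\ge m_k^+. \tag{7}$$

**Initial mass.** We may assume $D(\delta)<\infty$. By (1), $\{h\le\delta\}\subset\{Q_K\ge c\}$, so $\pi_0(Q_K\ge c)\ge e^{-D(\delta)}$.

If $\beta>0$, Step 2 gives $m_K\ge\beta\,\pi_0(Q_K\ge c)$.

If $\beta=0$, then $\nu_k\ge\frac12\pi_k$ as measures. The PPO density is at least $e^{-\eta H}$ for the KL step and at least $1-\epsilon$ for the clipped step. Hence $\pi_K\ge e^{-bK}\pi_0$, and $m_K\ge\pi_K(Q_K\ge c)\ge e^{-bK}\pi_0(Q_K\ge c)$.

In both cases $m_K\ge e^{-W}$.

**KL step.** By (2) and the first claim, the normalizing constant satisfies $Z_k\le e^{\eta V_{k+1}(s)}$. So for $K\le k<K+N$,
$$m_k^+\ge m_k\,e^{\eta c}/Z_k\ge m_k\,e^{\eta(c-V_{K+N}(s))}.$$
With (7) this gives $1\ge e^{-W}e^{\eta N(c-V_{K+N}(s))}$, that is, $V_{K+N}(s)\ge c-W/(\eta N)$.

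**Clipped step.** If $c$ exceeds the median $q$, then $m_k^+=(1+\epsilon)m_k$. Otherwise $1-m_k^+=(1-\epsilon)(1-m_k)$. In either case,
$$\frac{1-m_k^+}{m_k^+}\le\frac1{1+\epsilon}\cdot\frac{1-m_k}{m_k}.$$
With (7), $1-m_{K+N-1}^+\le e^W(1+\epsilon)^{-N}$. Since $Q_k\ge-H\ge c-H$,
$$V_{K+N}(s)\ge\int Q_{K+N-1}\,d\pi_{K+N}\ge c-He^W(1+\epsilon)^{-N}.$$

Substituting the value of $c$ and taking the supremum over $s$ proves (4). ∎

### 7.3 Proof of Theorem 4.4

The sequence $E_k$ decreases to a limit $E_\infty\ge0$. In (4), let $N\to\infty$, then $K\to\infty$, then $\delta\to0$. We obtain $E_\infty\le\gamma E_\infty$, so $E_\infty=0$.

For the rates, set $K_0=0$, $K_{j+1}=K_j+N_j$ and $W_j=D(\delta_j)+bK_j$, with $\delta_j$ and $N_j$ chosen below. Constants $C_i$ depend only on the parameters listed in the theorem.

**KL step.** Take $\delta_j=\gamma^{j+1}$ and $N_j=1+\lfloor W_j/(\eta\delta_j)\rfloor$. By (4), $E_{K_{j+1}}\le\gamma E_{K_j}+2\gamma^{j+1}$, so
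$$E_{K_j}\le(H+2j)\gamma^j.$$
Since $K_j\ge j$, condition (C) gives $W_j\le C_1(K_j+1)$. Thus $K_{j+1}+1\le C_2\gamma^{-j-1}(K_j+1)$. Summing logarithms yields $\log K_{j+1}\le\frac\ell2(j+C_3)^2$.

Given $k\ge2$, choose $j$ with $K_j\le k<K_{j+1}$, and let $t=\sqrt{2\log k/\ell}$. Then $j\ge t-C_3$, and so
$$E_k\le(H+2j)\gamma^j\le C_4(1+t)\gamma^t.$$
This is the claimed bound, because $\gamma^t=e^{-\sqrt{2\ell\log k}}$.

**Clipped step.** Take $\delta_j=\gamma^{2j+2}$ and
$$N_j=1+\Big\lfloor\frac{W_j+\log(H/\delta_j)}{\log(1+\epsilon)}\Big\rfloor .$$
By (4), $E_{K_{j+1}}\le\gamma E_{K_j}+2\gamma^{2j+2}$, so $E_{K_j}\le3H\gamma^j$. Also $K_{j+1}\le\Lambda K_j+C_5(j+1)$, so $K_j\le C_6\Lambda^j$. If $K_j\le k<K_{j+1}$, then $\Lambda^{j+1}\ge k/C_6$, and therefore
$$E_k\le3H\gamma^{-1}(k/C_6)^{-\ell/\log\Lambda}.\qquad∎$$

### 7.4 Proof of Theorem 4.5

**The MDP.** Fix smooth nondecreasing functions $\phi,\psi:\mathbb R\to[0,1]$ such that:

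- $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$;
- $\psi'\ge\frac14$ on $[0,2]$ and $\psi'=0$ outside $[-1,3]$.

Let $\theta_j=(j+2)^{-2}$, and define
$$x_0=1,\qquad y_j=(1-\theta_j)x_j,\qquad x_{j+1}=\gamma(1-\theta_{j+1})y_j .$$
Since $\prod_{j\ge0}(1-\theta_j)=\frac12$, we have $\gamma^j/4\le y_j\le x_j\le\gamma^j$.

The states are $-1,0,1,2,\dots$. State $-1$ is absorbing and has reward $0$. At state $j\ge0$, the reward is $-x_j\phi(a)$. The next state is $j-1$ with probability
$$p_j(a)=1-(1-\theta_j)\phi(a)-\theta_j\psi(a),$$
and is $-1$ otherwise.

Actions $a\le1$ always earn $0$, so $V^*=0$. At every state let $\pi_0$ be uniform on $[0,R]$, where $R\ge8$ is chosen below. Then $D(\delta)\le\log R$.

For every policy and $j\ge0$,
$$Q^\pi(j,a)=-x_j\phi(a)-\gamma p_j(a)\,|V^\pi(j-1)|. \tag{8}$$
Hence (S) holds with some $G$ and a smoothness constant $L_0$ that depend only on $\gamma,\phi,\psi$.

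Stretching the action axis by $\sqrt{L_0/L}$ turns the constant $L_0$ into $L$, and the step $\alpha L/L_0$ into $\alpha$. So we may assume $L=L_0$. By Proposition 4.2, every move is accepted. Differentiating (8) gives
$$\partial_aQ_k(j,a)=\big(\gamma(1-\theta_j)|V_k(j-1)|-x_j\big)\phi'(a)+\gamma\theta_j|V_k(j-1)|\,\psi'(a). \tag{9}$$

For the state $j$ under discussion, write $m_k=\pi_k(a<2\mid j)$. By (8), $Q_k\le-x_j$ on $[2,\infty)$. Therefore
$$m_k\le\theta_j\quad\Longrightarrow\quad|V_k(j)|\ge y_j. \tag{10}$$

Define
$$(\sigma_j,b')=\begin{cases}(\eta\gamma^j,\ \log2)&\text{(KL)},\\ \big(\log(1+\epsilon),\ \log\frac2{1-\epsilon}\big)&\text{(clipped)}.\end{cases}$$

**Step 1: mass returns slowly.** We claim that, for all $j,k\ge0$,
$$m_{k+1}\le e^{\sigma_j}m_k. \tag{11}$$
By (9), $\partial_aQ_k\ge0$ on $[2,\infty)$. So no action leaves this half-line, and $\bar m:=\nu_k(a<2)\le m_k$. For the clipped step, (11) follows at once.

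For the KL step, note that $p_j$ is nonincreasing. By (8), $Q_k(j,a)-Q_k(j,a')\le x_j\le\gamma^j$ whenever $a<2\le a'$. Thus
$$m_{k+1}\le\frac{e^{\sigma_j}\bar m}{1-\bar m+e^{\sigma_j}\bar m}\le e^{\sigma_j}\bar m .$$

**Step 2: mass leaves quickly.** Let $j\ge1$, and let $T\ge1$ be an integer such that $|V_k(j-1)|\ge y_{j-1}$ for all $k\le T$. Put $U_j=(j+2)^2\gamma^{-j}$. We claim that
$$\log m_T\le-b'T+1+\frac{32}\alpha U_j\log T. \tag{12}$$

For $k\le T$, the coefficient of $\phi'$ in (9) is nonnegative. So $Q_k(j,\cdot)$ is nondecreasing, with slope at least $\gamma\theta_jy_{j-1}/4\ge1/(16U_j)$ on $[0,2]$. No action moves left, and the policies stay supported on $[0,\infty)$. The map $f_k$ moves each action in $[0,2]$ to the right by at least $v=\alpha/(16U_j)$.

Let $\chi(a)=T^{-a/v}\,\mathbf 1\{a<2\}$ for $a\ge0$. This function is nonincreasing and satisfies $\chi(f_k(j,a))\le\chi(a)/T$. Hence
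$$\int\chi\,d\nu_k\le\tfrac12(1+1/T)\int\chi\,d\pi_k.$$

The KL density is nondecreasing in $a$, so by Chebyshev's inequality the KL step does not increase the integral of $\chi$.

For the clipped step, suppose inductively that $m_k\le\frac14$; this holds at $k=0$ because $m_0=2/R$. Then $\nu_k([2,\infty))\ge\frac34$, so the median is at least $Q_k(j,2)$. Every action in $[0,2)$ has a strictly smaller value and receives density $1-\epsilon$. Thus $m_{k+1}\le\frac14$, and the integral of $\chi$ is multiplied by $1-\epsilon$.

In both cases,
$$\int\chi\,d\pi_T\le(1+1/T)^Te^{-b'T}\le e^{1-b'T}.$$
Since $\chi\ge T^{-2/v}$ on $[0,2)$, this proves (12).

**Step 3: one link of the chain.** Say that state $j$ *waits until* a real time $\tau$ if $|V_k(j)|\ge y_j$ for all integers $0\le k\le\tau$. Put
$$F_j(\tau)=b'\tau-C_0U_j\log\tau,\qquad C_0=32/\alpha+b'+\sigma_0+3 .$$
Suppose that $j\ge1$, $\tau\ge3$, $F_j(\tau)\ge0$, and state $j-1$ waits until $\tau$. We claim that state $j$ waits until $\tau+F_j(\tau)/\sigma_j$.

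Let $T=\lfloor\tau\rfloor$. For $T\le k\le\tau+F_j(\tau)/\sigma_j$, inequalities (11) and (12) give
$$\begin{aligned}\log m_k&\le-b'(\tau-1)+1+\tfrac{32}\alpha U_j\log\tau+\sigma_j+F_j(\tau)\\&=b'+1+\sigma_j-(b'+\sigma_0+3)\,U_j\log\tau\\&\le-2U_j\le\log\theta_j .\end{aligned}$$
So (10) applies to these $k$. For $k<T$, monotonicity gives $|V_k(j)|\ge|V_T(j)|\ge y_j$. This proves the claim.

**Step 4: the waiting times.** We choose numbers $\tau_j\ge3$ such that, for all $j\ge1$,
$$F_j(\tau_{j-1})\ge0\qquad\text{and}\qquad\tau_j\le\tau_{j-1}+F_j(\tau_{j-1})/\sigma_j. \tag{13}$$

For the KL step, let $\omega=b'/(2\eta)$ and
$$\tau_j=t\,\omega^j\gamma^{-j(j+1)/2}.$$
The sequence $\tau_j/t$ has a positive minimum and grows faster than every exponential. Since $\log\tau/\tau\le2/\sqrt\tau$, it follows that $\sup_{j\ge1}U_j\log\tau_{j-1}/\tau_{j-1}\to0$ as $t\to\infty$. For large $t$ we therefore have $\tau_j\ge3$ and
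$$F_j(\tau_{j-1})\ge b'\tau_{j-1}/2=\sigma_j\tau_j$$
for every $j\ge1$. This gives (13).

For the clipped step, choose $\Lambda_1$ with $1/\gamma<\Lambda_1<\Lambda$, which is possible because $\Lambda>2\ge1/\gamma$. Let $\tau_j=t(\Lambda^j+\Lambda_1^j)$. The second inequality in (13) reads
$$\frac{C_0U_j\log\tau_{j-1}}{\log(1+\epsilon)}\le t(\Lambda-\Lambda_1)\Lambda_1^{j-1}.$$
It holds for all $j\ge1$ once $t$ is large, because $\log\tau_{j-1}\le\log(2t)+j\log\Lambda$ and $\gamma\Lambda_1>1$. The first inequality in (13) then follows from $\tau_j\ge\tau_{j-1}$.

Fix such a $t\ge3$; its choice does not involve $R$. Now set $R=8e^{\sigma_0\tau_0}$. At state $0$, inequality (11) gives $m_k\le\frac14=\theta_0$ for $k\le\tau_0$. So state $0$ waits until $\tau_0$. By Step 3 and induction, state $j$ waits until $\tau_j$ for every $j$. Therefore
$$E_k\ge\gamma^j/4\qquad\text{whenever }k\le\tau_j. \tag{14}$$

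For the KL step, let $C'=2|\log\omega|/\ell$. Then $\log\tau_j\ge\frac\ell2(j-C')^2$ for $j\ge C'$, so (14) applies with $j=\lceil C'+\sqrt{2\log k/\ell}\,\rceil$. For the clipped step, $\tau_j\ge\Lambda^j$, so (14) applies with $j=\lceil\log k/\log\Lambda\rceil$. These are the two lower bounds.

**The KL iteration with $\alpha=0$.** We repeat the argument of Agarwal et al. (2021). Let $\pi^*$ be uniform on $[0,1]$, which is optimal. By (2) and Lemma 4.3, at each state,
$$\mathrm{KL}(\pi^*\|\pi_i)-\mathrm{KL}(\pi^*\|\pi_{i+1})\ge\eta\Big(\int Q_i\,d\pi^*-V_{i+1}\Big).$$
Summing over $i$ gives
$$\sum_{i<k}\Big(\int Q_i\,d\pi^*-V_i\Big)\le\frac{\log R}\eta+H.$$
The performance difference identity (Kakade and Langford, 2002) states that
$$V^*-V_i=\sum_{t\ge0}\gamma^t(P^{\pi^*})^t\Big(\int Q_i\,d\pi^*-V_i\Big),$$
where $P^{\pi^*}$ is the state transition kernel of $\pi^*$. Summing it over $i<k$ and using monotonicity yields $kE_k\le H(H+\eta^{-1}\log R)$. ∎

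### 7.5 Proof of Theorem 4.6

Let $u_j=H(1-\frac1{2H})^j$. Then $E_0\le u_0$ and $u_J\le\xi$.

Suppose that $E_K\le u_j$ and $u_j>\xi$. Apply (4) with $\delta=\xi/(4H)$ and
$$N_j=1+\Big\lfloor\frac{4HW}{\eta u_j}\Big\rfloor\ \ \text{(KL)},\qquad N_j=\Big\lceil\frac{W+\log(4H^2/\xi)}{\log(1+\epsilon)}\Big\rceil\ \ \text{(clipped)}.$$
Each of the last two terms of (4) is then at most $u_j/(4H)$. Hence
$$E_{K+N_j}\le\Big(\gamma+\frac1{2H}\Big)u_j=u_{j+1}.$$

At most $J$ such blocks are needed, which proves the clipped bound. The KL bound follows from the geometric sum $\sum_{j:\,u_j>\xi}1/u_j\le2H/\xi$. ∎

### 7.6 Proof of Theorem 4.7

Fix $s$, write $E=E_k\le E_*$, and let $w(a)=V^*(s)-Q_k(s,a)$. By (1), and because Steps 1 and 2 never increase $w$,
$$0\le h\le w\le h+\gamma E,\qquad\int w\,d\nu_k\le\int w\,d\pi_k\le E. \tag{15}$$

**The PPO step.** We claim that there is a nondecreasing function $\Phi$ on $[0,\infty)$, with $\Phi(x)\le x$ everywhere and $\Phi(x)\le(1-\kappa_0)x$ for $x\ge\Delta$, such that
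$$\int w\,d\pi_{k+1}\le e^{\eta E}\int\Phi(w)\,d\nu_k. \tag{16}$$
As before, read $\eta=0$ for the clipped step.

For the KL step, take $\Phi(x)=(1-e^{-\eta x})/\eta$. The stated properties follow from $\Phi(x)\le x/(1+\eta x/2)$. Let $X=\int e^{-\eta w}d\nu_k$. By Jensen's inequality and (15), $X\ge e^{-\eta E}$. By (2),
$$\int w\,d\pi_{k+1}\le-\frac{\log X}\eta\le\frac{1-X}{\eta X}\le e^{\eta E}\int\Phi(w)\,d\nu_k.$$

For the clipped step, take $\Phi(x)=x-\epsilon(x-2E)_+$. The stated properties follow from $E\le\Delta/4$. The number $w_0=V^*(s)-q$ is a median of $w$ under $\nu_k$, so $w_0\le2E$ by Markov's inequality. Thus $|w-w_0|\ge(w-2E)_+$, and (3) gives (16).

**The $\alpha$-step.** The refresh cannot increase $\Phi(w)$. Therefore
$$\int\Phi(w)\,d\nu_k\le\int I\,d\pi_k,\qquad I(a)=\tfrac12\Phi(w(a))+\tfrac12\Phi\big(w(f_k(s,a))\big).$$

If $h(s,a)>\Delta$, then $w(a)>\Delta$, and so $I(a)\le\Phi(w(a))\le(1-\kappa)w(a)$.

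If $h(s,a)\le\Delta$, then (S) and (M) give
$$\|\nabla_aQ_k\|^2\ge\tfrac12\|\nabla_aQ^*\|^2-G^2E^2\ge\mu h-G^2E^2.$$
Using (6) with $\alpha\le1/L$, then $\kappa\le\alpha\mu/4$, and then (15), we get
$$I\le w-\frac\alpha4\|\nabla_aQ_k\|^2\le w-\kappa h+\frac{\alpha G^2E^2}4\le(1-\kappa)w+\kappa\gamma E+\frac{\alpha G^2E^2}4 .$$

The last expression thus bounds $I$ for every action. Integrate it against $\pi_k$, and use Lemma 4.3, (15) and (16):
$$\begin{aligned}V^*(s)-V_{k+1}(s)&\le e^{\eta E}\,E\Big(1-\frac\kappa H+\frac{\alpha G^2E}4\Big)\\&\le E\exp\Big(-\frac\kappa H+(\eta+\alpha G^2)E\Big)\le e^{-\kappa/(2H)}E .\end{aligned}$$

Taking the supremum over $s$ proves the contraction. The remaining statements follow from Theorems 4.6 and 4.4, together with $E_*\le1$. ∎
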